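# PSR: Projected String Relaxation and the Near-Optimal Deterministic Trade-off between Rank and Pointwise Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Newton methods spend more work per iteration so that their rate depends on $\sigma_k(x)/\sigma_d(x)$, the ratio of the $k$-th largest to the smallest Hessian eigenvalue at the same point. We determine, up to logarithmic factors, how much a deterministic algorithm can gain from such ratios. Let $F$ be a $C^2$ strongly convex function on $\mathbb R^d$ with global condition number $\hat\kappa$. Suppose that $\sigma_k(x)\le\kappa_k\sigma_d(x)$ for all $x$ and $k$, and put
$$\mathcal T=\min\Big\{d,\ \min_k\,k\,\kappa_k^{3/5}\Big\}.$$
Our method, PSR, reaches relative accuracy $\epsilon$ from any starting point with $\mathcal T\log(1/\epsilon)$ evaluations of $F$ and $\nabla F$, up to factors polylogarithmic in $\mathcal T\hat\kappa$. It needs no Lipschitz condition on the Hessian. We prove a lower bound that matches up to such factors for every deterministic algorithm, even one that sees all derivatives. The lower bound assumes that $\mathcal T$ is large, $\kappa_k\ge C\log\mathcal T$ for all $k$, $\hat\kappa\ge\mathcal T^4$ and $\epsilon\le1/\hat\kappa$. Thus the costs of rank and conditioning multiply, although they add for quadratics.

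## 1 Introduction

Consider the strongly convex problem
$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$
where $F$ is typically an average of $N$ losses. Write $\sigma_1(x)\ge\dots\ge\sigma_d(x)$ for the eigenvalues of the Hessian $H(x)$. Approximate Newton methods take steps
$$x_{t+1}=x_t-\eta_t\hat H(x_t)^{-1}\nabla F(x_t).$$
In NewSamp [2], and in the SPAN method of Huang et al. [1], $\hat H$ is a low-rank matrix plus a multiple of the identity. A higher rank makes each step more expensive and removes more eigenvalues from the rate.

Huang et al. describe this trade-off with condition numbers whose numerator and denominator are evaluated at the same point. For the full batch, these are
$$\dot\kappa_k=\sup_x\frac{\sigma_k(x)}{\sigma_d(x)}.$$
They can be much smaller than $\sup_x\sigma_k(x)/\inf_x\sigma_d(x)$. For example, $(\|x\|^2+a^2)^{3/4}+\|x\|^2$ has $\dot\kappa_1\le2$, while its global condition number diverges as $a\to0$. After adding any smooth convex function of $k-1$ linear forms, we still have $\dot\kappa_k\le2$.

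The convergence statement in [1] is local and uses a Lipschitz Hessian. It leaves two questions open. Do the numbers $\dot\kappa_k$ control the global cost of (1)? If so, what is the best possible exchange between rank and rate? We answer both for deterministic algorithms. The contributions are as follows.

- We give a method, *Projected String Relaxation* (PSR), that uses $\tilde O(k\dot\kappa_k^{3/5}\log(1/\epsilon))$ values and gradients for any chosen $k$. The leading eigenspace and the scale of the Hessian may both vary with $x$. The global condition number enters only through logarithms.
- We construct hard functions that satisfy $\dot\kappa_k=\tilde O(1+(T/k)^{5/3})$ **for all $k$ simultaneously** and force $T$ queries, even when each query returns all derivatives.
- We deduce that the deterministic complexity is $\tilde\Theta(\mathcal T\log(1/\epsilon))$ for every profile $(\kappa_k)$ satisfying the conditions in the abstract. In particular, spectral decay $\kappa_k\approx\kappa k^{-\alpha}$ gives a polynomial saving exactly when $\alpha>5/3$.

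Throughout, we count queries to the full objective. We do not bound arithmetic cost, and the lower bound does not cover randomized algorithms.

## 2 Related Work

**Low-rank Newton methods.** NewSamp [2] truncates the spectrum of a subsampled Hessian. SPAN [1] finds the leading subspace through Hessian-vector products. LiSSA [3] uses the pointwise condition number with $k=1$ in a guarantee that starts near the optimum.

Doikov, Stich and Jaggi [4] prove a global bound of $\tilde O(L_k/\mu+MD)$ iterations for spectral preconditioning. Here $L_k$ and $\mu$ are uniform bounds on $\sigma_k$ and $\sigma_d$, $M$ is a quasi-self-concordance constant, and $D$ is the diameter of a sublevel set. Our bound has no polynomial dependence on these quantities. Fox et al. [7] study a different local condition, in which the constants improve near the solution.

**Quadratic objectives.** Conjugate gradients benefit from isolated large eigenvalues [6]. Liu et al. [5] obtain $\tilde O(\min_k\{k+\sqrt{\kappa_k}\})$ gradients for quadratics, with lower bounds for classes defined by spectral decay. Their extension to general functions depends polynomially on the Hessian Lipschitz constant. Theorem 4.3 shows that the additive formula fails for general functions.

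**Techniques.** Our lower bound uses the resisting oracle of Nemirovski and Yudin [8]; see [9, 10] for smooth and second-order versions. Its potential combines a second moment with a mean pairwise distance. That pairing comes from the solution of the maximum overhang problem by Paterson et al. [11]. We also use Schoenberg's representation of powers of a distance [12]. The upper bound uses level cuts [13], the perceptron argument [14] and centroid cuts [15, 16].

## 3 The Proposed PSR Method

Fix $k$ and $1\le\kappa\le\hat\kappa$ such that $\sigma_k(x)\le\kappa\sigma_d(x)$ everywhere. A *cut* is an affine function $\ell\le F$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

| Symbol | Description |
|---|---|
| $\mu,L,\hat\kappa$ | Global bounds $\mu I\preceq H(x)\preceq LI$, and $\hat\kappa=L/\mu$ |
| $x^*,F^*$ | The minimizer and the minimum |
| $\Lambda$ | $\log(480k\hat\kappa)$ |
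| $K$ | $C_0\kappa\Lambda^2$, for a large absolute constant $C_0$ |
| $M$ | The number of segments, $2\lceil2\Lambda K^{1/5}\rceil$ |
| $\tau,\Gamma,\gamma$ | $\tau=2\Lambda^2/M^2\le1/8$, $\ \Gamma=33/\tau$, $\ \gamma=1/(4\sqrt K\tau M)$ |
| $u,E$ | A unit vector, and $E=u^\perp$ |
| $p(\ell)$ | The orthogonal projection of $\nabla\ell$ onto $E$ |

*Table 1: Notation for the method.*

Three questions guide the design.

1. How can a ratio of eigenvalues be used when their scale is unknown?
2. How can the leading $k-1$ directions be handled at a cost nearly linear in $k$?
3. How can the information about scale be maintained as the iterates move?

### 3.1 Projected Midpoint Step

Take points $y_\pm$ with $\langle u,y_+-y_-\rangle=2r>0$, and write
$$y=\tfrac12(y_-+y_+),\qquad \bar F=\tfrac12\big(F(y_-)+F(y_+)\big).\tag{2}$$
If $F(y)$ is well below $\bar F$, the midpoint already makes progress. Otherwise $F$ is nearly affine along the chord, which limits the smallest eigenvalue. Lemma 4.1 then shows that cuts which are nearly tight at $y$ have projected gradients close to a subspace of dimension $3k$.

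Algorithm 1 uses this fact without computing the subspace. A *plane search* on an affine space $\Pi$ of dimension at most two returns a point $x\in\Pi$ and a cut that is constant on $\Pi$, with value at least $F(x)-\delta$ there (Lemma A.2).

**Algorithm 1: Step$(y_-,y_+,z,\delta)$, where $z\in y+E$**

1. If $F(y)\le\bar F-\delta$, return the point $y$.
2. For $j=1,\dots,n$, where $n=\lceil20k\log(\hat\kappa\Gamma)\rceil$:
   - Let $\xi_j$ be the mean of a standard Gaussian $\xi\in E$ conditioned on $\langle p(\ell_i),\xi\rangle\ge0$ for all $i<j$.
   - Run a plane search on $y+\operatorname{span}(z-y,\xi_j)$ to obtain $x$ and $\ell_j$.
   - If $F(x)\le\bar F-\delta$, return the point $x$. Otherwise, if $p(\ell_j)=0$, return the cut $\ell_j$.
3. Return a convex combination $\ell$ of $\ell_1,\dots,\ell_n$ that minimizes $\|p(\ell)\|$.

### 3.2 String Relaxation

We maintain a string of points in parallel hyperplanes, so that each interior point has a chord formed by its neighbors. Put the current iterate at the origin. Given $\Delta\ge F(0)-F^*$, set $F_{\rm lev}=F(0)-\Delta/8$.

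**Algorithm 2: String$(\bar z)$**

1. Set $u=\bar z/\|\bar z\|$, $\rho=\|\bar z\|/2$ and $w=0$. For $0\le i\le M$, set $s_i=\rho(1+i/M)$ and $y_i=s_iu$.
2. Perform $\lceil\Lambda/\tau\rceil$ sweeps. In a sweep, compute each new $y_i$, $0<i<M$, from the old $y_{i\pm1}$ as follows.
   - Put $a=\frac12(F(y_{i-1})+F(y_{i+1}))-F_{\rm lev}$. If $a\le\Delta/32$, take the midpoint.
   - Otherwise call Step$(y_{i-1},y_{i+1},s_i(u+w),\tau a)$ until it returns a point, and take that point.
   - Whenever it returns a cut $\ell$, store the cut. Stop with *failure* if $p(\ell)=0$ or this run has stored more than $4/\gamma^2$ cuts. Otherwise set $w\leftarrow w-\gamma\,p(\ell)/\|p(\ell)\|$.
3. Return $y_{M/2}$.

### 3.3 Details of PSR

**Algorithm 3: PSR**

1. Start at $x_0\ne x^*$ with $\Delta=\|\nabla F(x_0)\|^2/(2\mu)$.
2. Repeat the following phase $\lceil32\log(\hat\kappa/\epsilon)\rceil$ times.
   - Move the origin to the current iterate. Discard all cuts and store the tangent of $F$ at $0$.
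   - Let $Q=\{x:\ell(tx)\le F_{\rm lev}\text{ for all stored }\ell\text{ and all }t\in[1/4,1]\}$.
   - While $Q$ has a point of norm at most $\sqrt{2\Delta/\mu}$, run String at its point of least norm. On failure, update $Q$. On success, make the returned point the current iterate and leave the loop.
   - Set $\Delta\leftarrow15\Delta/16$.
3. Return the current iterate.

**Query efficiency.** Ignoring logarithms, the sweeps require $M^3$ calls to Step, and the updates of $w$ require $\kappa/M^2$ calls. These balance at $M=\kappa^{1/5}$. Each call costs $\tilde O(k)$ queries, which gives $k\kappa^{3/5}$ in total.

## 4 Theoretical Results

We state the assumptions first, followed by the structural lemma and the two complexity bounds. All proofs are in Appendix B.

**Assumption 1 (Smoothness and strong convexity).** $F\in C^2(\mathbb R^d)$, and $\mu I\preceq H(x)\preceq LI$ for all $x$, with $\mu>0$.

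**Assumption 2 (Pointwise spectral profile).** For given $\kappa_1,\dots,\kappa_d\ge1$, we have $\sigma_k(x)\le\kappa_k\sigma_d(x)$ for all $x\in\mathbb R^d$ and all $k$.

Choosing $\kappa_k=\hat\kappa$ imposes no extra condition at index $k$. We call $x$ an *$\epsilon$-solution* if $\|x-x^*\|\le\epsilon\|x_0-x^*\|$.

**Lemma 4.1.** Suppose Assumption 1 holds and $\sigma_k\le\kappa\sigma_d$ everywhere. Let $y_\pm,y,r,\bar F$ be as in (2), and let $\delta>0$. If cuts $\ell_1,\dots,\ell_n$ satisfy $\ell_j(y)\ge\bar F-2\delta$, then some subspace $V\subseteq E$ of dimension at most $3k$ satisfies
$$\operatorname{dist}(p(\ell_j),V)\le32n\sqrt{\frac\kappa k}\,\frac\delta r\qquad\text{for every }j.$$

**Theorem 4.2 (Upper bound).** Suppose Assumption 1 holds and $\sigma_k\le\kappa\sigma_d$ everywhere, where $1\le\kappa\le\hat\kappa$. Given $\mu,L,k,\kappa$ and $\epsilon\in(0,1/2]$, PSR returns an $\epsilon$-solution after
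$$O\big(k\,\kappa^{3/5}\,\log^7(2k\hat\kappa)\,\log(\hat\kappa/\epsilon)\big)$$
evaluations of $F$ and $\nabla F$.

**Theorem 4.3 (Lower bound).** There is an absolute constant $C$ with the following property. Let $T\ge C$, $d\ge2T$ and $J\ge1$ be integers. Consider any deterministic algorithm that starts at $x_0=0$ and receives the value and all derivatives at each query. There is $F\in C^\infty(\mathbb R^d)$, quadratic outside a ball, such that $I\preceq H(x)\preceq CT^4I$ and
$$\frac{\sigma_k(x)}{\sigma_d(x)}\le C\log T+C\Big(\frac Tk\Big)^{5/3}\log^4T\qquad\text{for all }x\text{ and }k,\tag{3}$$
and each of the first $JT$ queries satisfies $\|x-x^*\|>(CT)^{-J}\|x_0-x^*\|$.

The hard function combines affine pieces through a one-sided smooth maximum. An earlier piece can hide all later pieces exactly. When it lies $S$ smoothing widths below them, it still takes a fraction of order $S^{-3}$ of their weight. Hence only $\tilde O(S^3)$ pieces of significant weight can be within $S$ widths of a tie. This is what controls all the eigenvalues at once.

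**Corollary 4.4.** Suppose $\mathcal T\ge C$, $\kappa_k\ge C\log\mathcal T$ for all $k$, $\hat\kappa\ge\mathcal T^4$ and $\epsilon\le1/\hat\kappa$. Under Assumptions 1 and 2, the optimal worst-case number of queries for a deterministic algorithm to find an $\epsilon$-solution lies between
$$\frac{c\,\mathcal T\log(1/\epsilon)}{\log^4\mathcal T}\qquad\text{and}\qquad C\,\mathcal T\log^7(\hat\kappa)\log(1/\epsilon).$$
This holds both for the value-gradient oracle and for the oracle that returns all derivatives.

| Profile | Quadratics, upper bound [5] | General functions, tight bound |
|---|---|---|
| Arbitrary | $\min_k(k+\sqrt{\kappa_k})$ | $\min_k k\kappa_k^{3/5}$ |
| Only $\sigma_k\le\kappa\sigma_d$ | $k+\sqrt\kappa$ | $k\kappa^{3/5}$ |
| $\kappa_k=\max\{\kappa k^{-\alpha},C\log\kappa\}$ | $\kappa^{1/(2+\alpha)}$ | $\kappa^{\min\{3/5,\,1/\alpha\}}$ |

*Table 2: Deterministic query complexity for sufficiently large $d$ and $\hat\kappa$, with logarithms omitted.*

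**Remark.** In the worst case, a higher rank pays only if it lowers the pointwise condition number by more than the $5/3$ power of the factor by which the rank grew. Exact Hessians do not change this threshold. The hard functions have Lipschitz Hessians, but we do not prescribe the Lipschitz constant. The lower bound is therefore compatible with fast local convergence and with bounds that depend on that constant.

## 5 Conclusion and Future Work

Under the conditions of Corollary 4.4, the pointwise condition numbers used by low-rank Newton methods determine the global deterministic query complexity up to logarithms. Values and gradients suffice to attain it.

We have not determined the dependence on the whole profile for randomized algorithms, or the cost in component queries for finite sums. PSR also uses exact centroids, so an efficient implementation would require further work.

## Appendix A. Some Important Lemmas

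**Lemma A.1 (Centroid cuts [15, 16]).**

1. Under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.
2. Let a convex function have oscillation at most $B$ on a convex body in $\mathbb R^m$. After $j$ value-gradient queries, the center-of-gravity method finds a point with error at most $B(1-1/e)^{j/m}$.

**Lemma A.2 (Plane search).** Suppose Assumption 1 holds, $y\in\Pi$, $\dim\Pi\le2$, and $F(y)-F^*\le\Gamma\delta$ with $\Gamma\ge2$. Then a plane search takes $O(\log(\hat\kappa\Gamma))$ queries.

*Proof.* The minimizer on $\Pi$ is within $\sqrt{2\Gamma\delta/\mu}$ of $y$. On the ball of this radius in $\Pi$, the oscillation of $F$ is at most $4\hat\kappa\Gamma\delta$. Lemma A.1 therefore gives $x\in\Pi$ with $F(x)-\min_\Pi F\le\delta/\hat\kappa$ within the stated number of queries.

Split $\nabla F(x)=g_\parallel+g_\perp$ along and across $\Pi$. Smoothness gives $\|g_\parallel\|^2\le2\mu\delta$. Strong convexity gives, for every $x'$,
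$$F(x')\ge F(x)-\frac{\|g_\parallel\|^2}{2\mu}+\langle g_\perp,x'-x\rangle.$$
The right side is the required cut. ∎

**Lemma A.3 (Distance energy).** Let $0<\beta\le1/2$. For a finitely supported signed measure $\omega$ of total mass zero, define
$$\mathcal D(\omega)=-\iint\|x-y\|^{1+\beta}\,d\omega(x)\,d\omega(y).$$
Then, for every point $z$,
$$\mathcal D(\omega)\ge\frac13\int_0^\infty b^\beta\Big(\int e^{-\|x-z\|^2/b^2}d\omega(x)\Big)^2db.$$
In particular, $\mathcal D$ is a nonnegative quadratic form.

*Proof.* As in [12], scaling gives
$$\int_0^\infty(1-e^{-\|x\|^2/b^2})b^\beta\,db=I_\beta\|x\|^{1+\beta},\qquad I_\beta\le\frac1{1+\beta}+\frac1{1-\beta}\le3.$$
Hence $I_\beta\mathcal D(\omega)=\int_0^\infty b^\beta\iint e^{-\|x-y\|^2/b^2}d\omega\,d\omega\,db$. The Gaussian kernel is positive semidefinite with unit diagonal. Apply Cauchy–Schwarz to $\omega$ and the unit mass at $z$. ∎

## Appendix B. Proofs in Section 4

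### B.1 Proof of Lemma 4.1

Write $p_j=p(\ell_j)$ and $v=(y_+-y_-)/2$. Subtract from $F$ and from all the cuts an affine function with gradient parallel to $u$, chosen so that $F(y_\pm)=0$. This changes neither $H$ nor the $p_j$. Define
$$\psi(s,p)=\min_{\xi\in E}\{F(y+sv+\xi)-\langle p,\xi\rangle\}.$$
By strong convexity and the implicit function theorem, $\psi$ is $C^2$. Let $H$ be the Hessian at the minimizing point, and let $H_E$ be its compression to $E$. Then
$$\partial_s^2\psi=\min_{\xi\in E}(v+\xi)^TH(v+\xi)\ge r^2\sigma_d(H),\qquad-\nabla_p^2\psi=H_E^{-1}.\tag{4}$$

Take $p\in\operatorname{conv}(p_j)$, and let $\ell$ be the corresponding combination of cuts. For $|s|\le1$ we have $\ell(y+sv)\le\psi(s,p)\le0$. Since $\ell(y)\ge-2\delta$ and $\ell(y_\pm)\le0$, it follows that
$$-4\delta\le\psi(s,p)\le0,\qquad\psi(0,p)\ge-2\delta.$$
Let $s$ be random with density $1-|s|$ on $[-1,1]$. Integration by parts gives
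$$\mathbb E\,\partial_s^2\psi=\psi(1,p)+\psi(-1,p)-2\psi(0,p)\le4\delta.\tag{5}$$

Let $\bar p$ be the average of the $p_j$, and let $Z$ have columns $(p_j-\bar p)/(2n)$. For $t\in[-1,1]^n$, the vector $\bar p+Zt$ lies in $\operatorname{conv}(p_j)$. Maximize
$$-\mathbb E\,\psi(s,\bar p+Zt)-\frac{4\delta}k\|t\|^2$$
over this cube. Comparison with $t=0$ shows that a maximizer has $\|t\|^2\le k$. Thus at most $k$ of its coordinates equal $\pm1$. On the set $\mathcal I$ of remaining coordinates, the second-order condition is
$$\mathbb E\,Z_{\mathcal I}^TH_E^{-1}Z_{\mathcal I}\preceq\frac{8\delta}kI.\tag{6}$$

Let $\zeta$ be the $2k$-th singular value of $Z_{\mathcal I}$, taken to be zero if the rank is smaller. Suppose $\zeta>0$, and let $Y$ contain the first $2k$ left singular vectors. By (6), $\mathbb E\operatorname{tr}(Y^TH_E^{-1}Y)\le16\delta/\zeta^2$. Together with (5), this gives a single $s$ at which
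$$\partial_s^2\psi\le8\delta\qquad\text{and}\qquad\operatorname{tr}(Y^TH_E^{-1}Y)\le32\delta/\zeta^2.$$
At that point, $H_E^{-1}$ has at least $k$ eigenvalues no larger than $32\delta/(k\zeta^2)$. Interlacing and (4) yield
$$\frac{k\zeta^2}{32\delta}\le\sigma_k(H)\le\kappa\sigma_d(H)\le\frac{8\kappa\delta}{r^2}.$$
So in all cases $\zeta\le16\sqrt{\kappa/k}\,\delta/r$.

Let $V$ be spanned by $\bar p$, the $p_j$ with $j\notin\mathcal I$, and the first $\min\{2k-1,\operatorname{rank}Z_{\mathcal I}\}$ left singular vectors. It has dimension at most $3k$, and every $p_j$ is within $2n\zeta$ of it. ∎

### B.2 Proof of Theorem 4.2

**Lemma B.1.** Suppose $\bar F-F^*\le\Gamma\delta$. Step uses $O(k\Lambda^2)$ queries and returns one of the following:

- a point $y'\in y+E$ with $F(y')\le\bar F-\delta$;
- a cut with $\ell(z)\ge\bar F-2\delta$ and $\|p(\ell)\|\le\sqrt K\delta/r$.

*Proof.* We have $\Gamma=O(K^{2/5})$, so $\log(\hat\kappa\Gamma)=O(\Lambda+\log C_0)$. Lemma A.2 gives the query count. Every retained cut satisfies $\ell_j(y)=\ell_j(z)\ge\bar F-2\delta$. It remains to bound $p=p(\ell)$ when the algorithm reaches its last line and $p\ne0$.

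Each $p_j=p(\ell_j)$ is nonzero and orthogonal to $\xi_j$. By Lemma A.1, each new constraint keeps a fraction between $1/e$ and $1-1/e$ of the Gaussian mass. The conditional means are therefore well defined, and
$$\mathbb P(\langle p_j,\xi\rangle\ge0\text{ for all }j)\le e^{-0.45n}.\tag{7}$$

We next bound this probability from below. Since the midpoint was not returned, $\mu r^2/2\le\bar F-F(y)<\delta$. The functions $F-F^*$ and $F-\ell_j$ are nonnegative and $L$-smooth, so
$$\|p_j\|\le\|\nabla F(y)\|+\|\nabla F(y)-\nabla\ell_j\|\le\sqrt{2L\Gamma\delta}+\sqrt{4L\delta}\le4\sqrt{\hat\kappa\Gamma}\,\frac\delta r.$$

Let $V$ be given by Lemma 4.1, and let $W=32n\sqrt{\kappa/k}\,\delta/r$. With probability at least $(\hat\kappa\Gamma)^{-3k}$, all coordinates of $\xi$ in an orthonormal basis of $V$ have absolute value at most $4/\sqrt{\hat\kappa\Gamma}$. The component in $V$ then contributes at most $W$ to each $|\langle p_j,\xi\rangle|$.

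Independently, with probability at least $1/2$, the orthogonal component contributes at most $W\sqrt{2\log4n}$ for all $j$. Put $W'=W(1+\sqrt{2\log4n})$. The symmetric set
$$\mathcal S=\{\xi:|\langle p_j,\xi\rangle|\le W'\text{ for all }j\}$$
thus has probability at least $(\hat\kappa\Gamma)^{-4k}\ge e^{-n/5}$.

Minimality of $\|p\|$ gives $\langle p_j,p\rangle\ge\|p\|^2$. Hence the cone in (7) contains $\mathcal S+b\,p/\|p\|$, where $b=W'/\|p\|$. Translating a symmetric set by a vector of length $b$ keeps at least a fraction $e^{-b^2/2}$ of its Gaussian measure, as one sees by averaging the density ratio at $\xi$ and $-\xi$.

Comparison with (7) gives $b^2\ge n/2$. Therefore
$$\|p\|\le W'\sqrt{2/n}\le C(\Lambda+\log C_0)\sqrt\kappa\,\frac\delta r\le\sqrt K\,\frac\delta r$$
when $C_0$ is large enough. ∎

**Lemma B.2.** Suppose $F(0)-F^*\le\Delta$. A run of String within PSR makes $O(\Lambda^2K^{3/5})$ calls to Step. On success, it returns a point of value at most $F(0)-\Delta/16$. On failure, the updated $Q$ has no point of norm at most $2\|\bar z\|$.

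*Proof.* Each $y_i$ stays in the hyperplane $\langle u,x\rangle=s_i$, so $r=\rho/M$. At a call to Step,
$$\bar F-F^*\le a+\Delta\le33a=\Gamma\delta,$$
so Lemma B.1 applies. The number of calls is at most
$$M\lceil\Lambda/\tau\rceil+4/\gamma^2+1=O\big(M^3/\Lambda+K\Lambda^4/M^2\big)=O(\Lambda^2K^{3/5}).$$

*Success.* Put $b_i=(F(y_i)-F_{\rm lev}-\Delta/32)_+$. Initially $\|y_i-x^*\|\le2\sqrt{2\Delta/\mu}$, so $b_i\le5\hat\kappa\Delta$. Each sweep gives
$$b_i^{\rm new}\le(1-\tau)\frac{b_{i-1}+b_{i+1}}2.$$
For $\theta=2\Lambda/M$ we have $(1-\tau)\cosh\theta\le(1-\tau)e^\tau\le1$. By induction, after $j$ sweeps,
$$b_i\le5\hat\kappa\Delta\left[(1-\tau)^j+\frac{\cosh(\theta(i-M/2))}{\cosh\Lambda}\right].$$
At the end, $b_{M/2}\le15\hat\kappa\Delta e^{-\Lambda}\le\Delta/32$. This gives the claimed value.

*Failure.* Suppose the updated $Q$ contains $x$ with $\|x\|\le4\rho$. Since $\bar z$ was the point of least norm in the old $Q$, the number $s=\langle u,x\rangle$ lies in $[2\rho,4\rho]$. Set $w^*=x/s-u\in E$. Then $\|w^*\|\le2$, and $s_i(u+w^*)=(s_i/s)x$ with $s_i/s\in[1/4,1]$.

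A cut returned at node $i$ consequently satisfies
$$\ell(s_i(u+w^*))\le F_{\rm lev},\qquad\ell(s_i(u+w))\ge F_{\rm lev}+a/2.$$
Thus $p(\ell)\ne0$. Since $s_i\le2\rho$ and $\|p(\ell)\|\le\sqrt K\tau aM/\rho$,
$$\Big\langle\frac{p(\ell)}{\|p(\ell)\|},\,w-w^*\Big\rangle\ge\gamma.$$
The update associated with each cut lowers $\|w-w^*\|^2$ by at least $\gamma^2$. There can be at most $4/\gamma^2$ cuts, which contradicts failure. ∎

*Proof of the theorem.* We show that each phase preserves the bound $F(0)-F^*\le\Delta$ at the current iterate. After a success, this follows from Lemma B.2.

If $F(0)-F^*\ge\Delta/2$, convexity gives $F(tx^*)\le F_{\rm lev}$ for $t\in[1/4,1]$. Then $x^*$ always belongs to $Q$, and $\|x^*\|\le\sqrt{2\Delta/\mu}$. A phase can therefore end without success only if the gap is already below $\Delta/2$.

The initial tangent cut forces every $x\in Q$ to have norm at least $\sqrt{\Delta/(8L)}$. Each failure doubles the least norm, so a phase has $O(\Lambda)$ runs of String. Its total cost is
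$$O(\Lambda)\cdot O(\Lambda^2K^{3/5})\cdot O(k\Lambda^2)=O(k\kappa^{3/5}\Lambda^7).$$
Over all phases, $\Delta$ is multiplied by at most $(\epsilon/\hat\kappa)^2$. The output satisfies
$$\|x-x^*\|^2\le\frac{2\Delta}\mu\le\frac{\epsilon^2\|\nabla F(x_0)\|^2}{L^2}\le\epsilon^2\|x_0-x^*\|^2.\qquad∎$$

### B.3 Proof of Theorem 4.3

The notation of this subsection is independent of Table 1. Let $T$ be large, and set
$$q=\log_2T,\qquad\beta=1/q\le1/3,\qquad\eta=(Tq^2)^{-1/3}\le1/2.$$
Note that $T^\beta=2$. For a center $x_t$, define
$$r_t(x)=\sqrt{\|x-x_t\|^2+T^{-2}},\qquad h_t=\eta\,r_t^{1+\beta}.$$
Direct calculation gives
$$h_t\ge\frac{\eta r_t}2,\qquad\|\nabla h_t\|\le\frac{2h_t}{r_t},\qquad\frac{\beta h_t}{r_t^2}I\preceq\nabla^2h_t\preceq\frac{2h_t}{r_t^2}I.\tag{8}$$

**A one-sided maximum.** Fix a convex $C^\infty$ function $\varphi$ with
$$\varphi(s)=s^{-2}\ \ (s\le-2),\qquad\varphi'(s)=1\ \ (s\ge0),\qquad\varphi''\le1.$$
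Such a function exists because $\varphi'$ only has to increase by $3/4$ on $[-2,0]$. The function $\chi(s)=\varphi(s)-s\varphi'(s)$ equals $3/s^2$ for $s\le-2$ and lies in $[3/4,9/4]$ otherwise. Hence
$$\varphi''(s)\le\frac{C\chi(s)}{1+s^2}.\tag{9}$$
For $h>0$, put
$$\Phi(z,v,h)=v+h\,\varphi\Big(\frac{z-v}h\Big).$$
This function is jointly convex and at least $v$. Its partial derivatives are $\varphi'$, $1-\varphi'$ and $\chi$, so it is nondecreasing in each argument. When $z\ge v$, it equals $z+\varphi(0)h$ and does not depend on $v$.

The next lemma chooses the affine pieces. The number $\lambda_t(s)$ will bound the combined value of the pieces $t,t+1,\dots$ at the earlier query $x_s$.

**Lemma B.3.** Let $n\le T$ points $x_1,\dots,x_n$ of norm at most $T$ arrive one at a time. One can choose an affine function $A_t$ when $x_t$ arrives, and numbers $\lambda_t(s)$ for $s<t\le n+1$, so that the following hold with an absolute constant $C_1\ge1$.

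- **(a)** $A_t(x)+\|x-x_t\|^2\le C_1(1+\|x\|^2)$ for all $x$. Also $A_t(x_t)\ge-C_1$, $\ \|\nabla A_t\|\le C_1(1+\|x_t\|)$ and $\lambda_t(s)\ge-C_1$.
- **(b)** $\lambda_{s+1}(s)<A_s(x_s)$.
- **(c)** $\Phi\big(A_t(x_s),\lambda_{t+1}(s),h_t(x_s)\big)\le\lambda_t(s)$ for $s<t\le n$.

*Proof.* Add the point $x_0=0$ with $\lambda_1(0)=0$. We identify probability vectors with measures on the points, and write $\mathbf 1_x$ for the unit mass at $x$.

*The potential.* For a probability vector $\nu$ on $\{0,\dots,t-1\}$, define
$$\mathcal E_t(\nu)=\sum_s\nu_s\big(\lambda_t(s)-\|x_s\|^2\big)-\sum_{s,s'}\nu_s\nu_{s'}\|x_s-x_{s'}\|^{1+\beta}.$$
Let $\nu^t$ be a minimizer and $\Psi_t$ the minimum. Set
$$W_t(x)=\|x\|^2+\Psi_t+\mathcal D(\mathbf 1_x-\nu^t).$$
Up to a constant, this is the convex $C^1$ function $\|x\|^2+2\int\|x-y\|^{1+\beta}d\nu^t(y)$. First-order optimality of $\nu^t$ says that $W_t(x_s)\le\lambda_t(s)$ for $s<t$.

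Put $\lambda_t(t)=W_t(x_t)$, and extend $\mathcal E_t$ to include index $t$. Substituting $\lambda_t(s)\ge W_t(x_s)$ gives, for every probability vector $\nu$ on $\{0,\dots,t\}$,
$$\mathcal E_t(\nu)\ge\Psi_t+\mathcal D(\nu-\nu^t).\tag{10}$$

*The update.* Let $B_t$ be $W_t$ minus its tangent at $x_t$. Define
$$a_t=\max_{\|x-x_t\|\le2T}\big(4h_t(x)-B_t(x)\big)>0,\qquad A_t=W_t-B_t-a_t.$$
Then $A_t$ is affine, and $g=W_t-A_t$ is at least $4h_t$ on this ball. Set $\lambda_{t+1}(s)=\lambda_t(s)-\delta_s$, where
$$\delta_s=\frac{4h_t(x_s)^3}{g(x_s)^2}\quad(s<t),\qquad\delta_t=2a_t.$$

Property (b) is immediate. For (c), evaluate at $x_s$. We have $A_t\le\lambda_t(s)-g$ and $\delta_s\le g/16$, so
$$\frac{A_t-\lambda_{t+1}(s)}{h_t}\le-\frac g{2h_t}\le-2.$$
Thus $\Phi$ exceeds $\lambda_{t+1}(s)$ by at most $h_t(2h_t/g)^2=\delta_s$, which is (c).

*The loss in one update.* Write
$$m_\nu(b)=\int e^{-\|y-x_t\|^2/b^2}d\nu(y),\qquad m=m_{\nu^t}.$$
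Consider the $O(q)$ scales $\theta=2^i/T<4T$ with $i\ge1$. If $\theta/2<\|x-x_t\|\le\theta$, then
$$h_t(x)\le C\eta\theta,\qquad B_t(x)\ge\frac{\theta^2}4+\frac{\beta\theta\,m(2\theta)}{24}.\tag{11}$$
To obtain the second inequality, integrate $\nabla^2\|x-y\|^{1+\beta}\succeq\beta\|x-y\|^{\beta-1}I$ along the segment from $x_t$ to $x$. Then use $\theta^\beta\ge1/2$ and $(1+a)^{-1}\ge\frac13e^{-a^2/4}$ for $a\ge0$.

Let $Y(x)=\min\{h_t(x),\,h_t(x)^3/B_t(x)^2\}$. On the same annulus, (11) and the arithmetic-geometric mean inequality give $Y(x)\le CY_\theta$, where
$$Y_\theta=\min\Big\{\eta\theta,\ \frac{\eta^3}\theta,\ \frac{\eta^3}{\beta\,m(2\theta)}\Big\}.$$
These numbers satisfy
$$Y_\theta\,m(2\theta)\le q\eta^3,\qquad Y_\theta^2/\theta\le\eta^3,\qquad Y_\theta\le\eta^2.\tag{12}$$
For $\|x-x_t\|\le1/T$, we have $Y(x)\le2\eta/T$.

For $s<t$ we have $\delta_s\le4Y(x_s)$. At a point $x'$ attaining $a_t$, we have $B_t\le4h_t$, and hence $a_t\le64Y(x')\le C$. It follows that, for every $s\le t$,
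$$\delta_s\le\frac{C\eta}T+C\sum_{\theta\ge\|x_s-x_t\|}Y_\theta.\tag{13}$$

Fix a probability vector $\nu$. Its mass within distance $\theta$ of $x_t$ is at most $e\,m_\nu(b)$ for every $b\in[\theta,2\theta]$. The contribution of scale $\theta$ in (13) to $\sum_s\nu_s\delta_s$ is therefore at most
$$CY_\theta\,m(2\theta)+\frac{CY_\theta}\theta\int_\theta^{2\theta}|m_\nu-m|\,db\ \le\ C'q\eta^3+\frac16\int_\theta^{2\theta}(m_\nu-m)^2\,db,$$
by Young's inequality and (12). Since $b^\beta\ge1/2$ for $b\ge1/T$, Lemma A.3 bounds the sum of the last terms over all scales by $\mathcal D(\nu-\nu^t)$. Combining this with (10) gives
$$\Psi_{t+1}\ge\Psi_t-C(\eta/T+q^2\eta^3)\ge\Psi_t-C/T.$$
As $\Psi_1=0$, we obtain $\Psi_t\ge-C$ throughout.

*Property (a).* From $W_t(0)\le\lambda_t(0)\le0$ we get $0\le\mathcal D(\mathbf 1_0-\nu^t)\le-\Psi_t\le C$. The triangle inequality for $\sqrt{\mathcal D}$ then gives
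$$-C\le W_t(x)\le\|x\|^2+4\|x\|^{1+\beta}+C.$$
By convexity, $\|\nabla W_t(x)\|\le C(1+\|x\|)$. Property (a) follows from these bounds together with $B_t(x)\ge\|x-x_t\|^2$, $a_t\le C$ and $\lambda_t(s)\ge W_t(x_s)$. ∎

**Lemma B.4 (One stage).** Put $D=10(C_1+10)$ and $G=D\sqrt T$. For large $T$, $d\ge2T$ and any deterministic algorithm, there is a $C^\infty$ function $F$ satisfying (3) and $I\preceq H\preceq CT^4I$, and a point $\bar x$ with $\|\bar x\|\le1$, such that:

- $F(x)=D(\|x\|^2-2)$ for $\|x\|\ge G$;
- $F(x)=D\|x-\bar x\|^2-D/10$ for $\|x-\bar x\|\le1/G$;
- none of the first $T$ queries lies in the latter closed ball.

*Proof.* Take $T$ large enough that $G\le T$.

*Construction.* Answer queries of norm greater than $G$ using $D(\|x\|^2-2)$. Call the other queries $x_1,\dots,x_n$. When $x_t$ arrives, take $A_t$ from Lemma B.3. Choose a unit vector $e_t$ orthogonal to $x_1,\dots,x_t,e_1,\dots,e_{t-1}$, and put
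$$z_t(x)=A_t(x)+G\langle e_t,x\rangle.$$
We define the final function first, and then check that its derivatives at $x_t$ can be computed at time $t$. Define smooth convex functions backward by
$$v_{n+1}=-D,\qquad v_t=\Phi(z_t,v_{t+1},h_t),$$
and let $\bar x=-T^{-1/2}\sum_te_t$.

Choose a smooth $b:[0,\infty)\to[0,1]$ with $0\le b'\le2D-1$ and $b(s)=(2D-1)s$ for $s\le1/(4D)$. Set
$$P(x)=-\frac D{10}+\frac12\|x-\bar x\|^2+\int_0^{\|x-\bar x\|}b(s)\,ds.$$
Then $I\preceq\nabla^2P\preceq2DI$, and $P$ is the required quadratic on $\|x-\bar x\|\le1/G$.

Finally, fix a smooth convex function $\varrho$ that equals $\max(s,0)$ for $|s|\ge1$. Put $\operatorname{smax}(a,a')=a'+\varrho(a-a')$, which lies between $\max(a,a')$ and $\max(a,a')+1$. Define
$$F_0=\operatorname{smax}\big(v_1+\|x\|^2,\ D(\|x\|^2-2)\big),\qquad F=\operatorname{smax}(F_0,P).$$

*Growth.* Let $Z(x)=C_1(1+\|x\|^2)+G\max_t\langle e_t,x\rangle$. By (a), $z_t\le Z-\|x-x_t\|^2$. Also $h_t\le\eta(1+\|x-x_t\|^2)^{2/3}$. Any number $v\ge Z+1$ therefore satisfies $v-z_t\ge2h_t$ and
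$$\Phi(z_t,v,h_t)=v+\frac{h_t^3}{(v-z_t)^2}\le v+\eta^3.$$
Monotonicity and $T\eta^3\le1$ give
$$-D\le v_t\le\max\{-D,Z\}+2.\tag{14}$$

For $\|x\|\ge G$, the function $D(\|x\|^2-2)$ exceeds both $v_1+\|x\|^2$ and $P$ by more than one. This gives the first formula for $F$.

For $\|x-\bar x\|\le1/G$, we have $G\langle e_t,x\rangle\le-D+1$ and $\|x\|\le1.1$. Hence $F_0\le-0.7D+1<P-1$, which gives the second formula.

Convexity and (14), applied on the ball of radius $2G$, also give $\|\nabla v_t\|\le CG$ for $\|x\|\le G$.

*Consistency of the answers.* For $t\ge s$ we have $z_t(x_s)=A_t(x_s)$. Backward induction with (a) and (c) gives $v_t(x_s)\le\lambda_t(s)$ for $t>s$. By (b), $v_{s+1}(x_s)<z_s(x_s)$. Thus
$$v_s=z_s+\varphi(0)h_s\quad\text{in a neighborhood of }x_s.$$
There, $v_1$ depends only on pieces $1,\dots,s$.

Moreover, $F_0(x_s)\ge\|x_s\|^2-C_1$, whereas
$$P(x)\le-C_1-8.5+\tfrac12\|x\|^2+2\|x\|\le\|x\|^2-C_1-6.$$
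So $F=F_0$ near $x_s$, and all its derivatives at $x_s$ are determined at time $s$. These are the answers we give. Every query has value at least $-C_1$, while $F<-C_1$ on the small ball. No query lies in that ball.

*The spectrum.* It suffices to consider $\|x\|\le G$. Put
$$s_t=\frac{z_t-v_{t+1}}{h_t},\qquad Q_t=\prod_{j<t}\big(1-\varphi'(s_j)\big),\qquad g_t=\nabla z_t-\nabla v_{t+1}.$$
Then $\|g_t\|^2\le CT$. Differentiating the recursion gives
$$\nabla^2v_1=\sum_tQ_t\left[\chi(s_t)\nabla^2h_t+\frac{\varphi''(s_t)}{h_t}(g_t-s_t\nabla h_t)(g_t-s_t\nabla h_t)^T\right].$$
Define
$$\omega_t=\frac{Q_t\chi(s_t)h_t}{r_t^2},\qquad\Omega=\sum_t\omega_t,\qquad R_t=\frac{2Q_t\varphi''(s_t)}{h_t}\,g_tg_t^T.$$
By (8) and (9),
$$\beta\Omega I\preceq\nabla^2v_1\preceq C\Omega I+\sum_tR_t,\qquad\operatorname{tr}R_t\le C\min\Big\{\frac{T\omega_t}{\eta^2(1+s_t^2)},\ Q_tT^3\Big\}.\tag{15}$$

The Hessian of $F$ is a convex combination of $\nabla^2v_1+2I$, $2DI$ and $\nabla^2P$, plus a positive semidefinite matrix $R_0$ from the two smooth maxima. All the gradients involved are $O(G)$, so $\operatorname{tr}R_0\le CT$. For some $\alpha\in[0,1]$ depending on $x$, we get
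$$(1+\alpha\beta\Omega)I\preceq H\preceq C(1+\alpha\Omega)I+R_0+\alpha\sum_{t\ge1}R_t.\tag{16}$$
Since $\Omega\le CT^2$, (15) and (16) give $I\preceq H\preceq CT^4I$. They also give
$$\sigma_1/\sigma_d\le CqT\eta^{-2}=Cq^{7/3}T^{5/3},$$
which proves (3) for $k<32q$.

For $k\ge32q$, put $S=(k/(4q))^{1/3}\ge2$ and divide the indices into three groups.

1. Indices with $Q_t<T^{-4}$ contribute total trace at most $C$, by (15).
2. Consider indices with $Q_t\ge T^{-4}$ and $s_t\ge-S$. Each has $Q_{t+1}\le(1-2/S^3)Q_t$. Their number is at most $1+2S^3\log T\le k/2$, so their matrices $R_t$ have total rank at most $k/2$.
3. The remaining indices have $s_t<-S$. They contribute total trace at most $CT\eta^{-2}\Omega/S^2$.

The $j$-th eigenvalue of a positive semidefinite matrix is at most its trace divided by $j$. Weyl's inequality and (16) therefore give
$$\frac{\sigma_k}{\sigma_d}\le Cq+\frac{CT}k+\frac{CqT}{k\eta^2S^2}\le Cq+Cq^3\Big(\frac Tk\Big)^{5/3}.$$
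This proves (3). ∎

*Proof of the theorem.* Apply Lemma B.4 to the first $T$ queries, and put $\lambda=1/(2G^2)$. Inside the unqueried ball, replace $F$ by
$$\lambda^2\Big[\tilde F\Big(\frac{x-\bar x}\lambda\Big)+2D\Big]-\frac D{10},$$
where $\tilde F$ is another function from Lemma B.4. The two formulas agree for $1/(2G)\le\|x-\bar x\|\le1/G$. The result is smooth, has the same Hessian bounds, and preserves all earlier answers.

In the rescaled coordinates, the next $T$ queries form a deterministic algorithm for $\tilde F$, because the function outside the ball is already fixed. Choose $\tilde F$ against that algorithm, and repeat.

After $J$ stages, the minimizer is the center of a closed ball of radius $\lambda^{J-1}/G\ge2\lambda^J$ that contains none of the $JT$ queries. Since $\|x^*\|\le2$ and $1/\lambda=2D^2T$, the theorem follows. ∎

### B.4 Proof of Corollary 4.4

For the upper bound, apply Theorem 4.2 at an index $k$ attaining $\mathcal T$, with $\kappa=\min\{\kappa_k,\hat\kappa\}$. If $\mathcal T=d$, use $k=d$ and $\kappa=1$ instead. In both cases $k\le\mathcal T\le\hat\kappa$, and $\log(\hat\kappa/\epsilon)\le2\log(1/\epsilon)$.

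For the lower bound, take $T=\lfloor c\mathcal T/\log^{12/5}\mathcal T\rfloor$ with $c$ small. By the definition of $\mathcal T$, we have $\kappa_k\ge(\mathcal T/k)^{5/3}$. Each term in (3) is then at most $\kappa_k/2$. Also $2T\le d$, $CT^4\le\hat\kappa$ and $CT\le\mathcal T$. After multiplication by $\mu$, the functions in Theorem 4.3 satisfy both assumptions.

Take $J=\lfloor\log(1/\epsilon)/\log\mathcal T\rfloor\ge1$, so that $(CT)^{-J}\ge\epsilon$. Count the algorithm's output as one more query. Theorem 4.3 shows that an algorithm making fewer than $JT$ queries fails to return an $\epsilon$-solution on some admissible function. Finally,
$$JT\ge\frac{c\,\mathcal T\log(1/\epsilon)}{\log^4\mathcal T}.\qquad∎$$
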